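\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\nb}{{\bar n}}
\newcommand{\dist}{\mathsf d}

\title{Feedback stabilization of QND eigenspaces via the quantum projection
filter: convergence rate and the role of the reference state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite-dimensional quantum system with one control field and one,
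possibly imperfect, quantum non-demolition (QND) measurement. The feedback is
computed from the exponential projection filter. We assume an algebraic
condition that is necessary for stabilization by any control, and the
connectedness of a graph defined by the reference state of the filter. For a
perfect detector we also take the free Hamiltonian to be a function of the
measurement operator. We prove that every Lipschitz feedback that is flat at the
target, and nonzero at the other eigenstates, stabilizes the target eigenspace
exponentially. This holds for every initial state of the system and almost every
initial state of the filter. For analytic feedback, no point of the exponential
family is exceptional. For initial states of full rank we find the exact sample
Lyapunov exponent. Two examples show that neither the graph condition nor the
exceptional set can be omitted. The first also shows that the earlier
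stabilization theorem for this filter needs an additional hypothesis.
\end{abstract}

\section{Introduction}
Preparing a quantum system in a prescribed state is a basic task of quantum
control. A continuous QND measurement drives the system to an eigenspace of the
measured observable, but the eigenspace is random. Measurement-based feedback is
used to select it. The feedback is usually a function of the conditional state,
which solves a stochastic master equation \cite{Bel,BG}. This equation has
$N^2-1$ real unknowns for an $N$-level system, which makes it costly to integrate
in real time.

With the full filter, global stabilization of angular momentum systems was
obtained in \cite{vHSM,MvH}. Exponential rates were given in \cite{LAM19}, and
unknown initial states and parameters were treated in \cite{LAM21}. A filter
that propagates only the populations was proposed in \cite{CSR}, and sufficient
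conditions for stabilization with such a filter were proved in \cite{LA}. The
recent paper \cite{LD} allows several channels and time-varying perturbations.
It uses a population filter driven by an auxiliary Markov generator, and a
feedback that is positive away from the target. With one channel and known
parameters, its condition A7 holds only for an extremal eigenvalue. Extremal
eigenvalues are also the subject of \cite{FT}, where a moving average of the
record replaces the filter in simulations. See \cite{LZGD} for a survey.

Projection filters \cite{vHM} give a systematic way to reduce the dimension. The
exponential projection filter was introduced in \cite{GZP} and extended to
imperfect detection in \cite{RAM}. The work closest to ours is that of Amini,
Mason and Ramadan \cite{AMR}, who use this filter in closed loop for angular
momentum systems with an initial state of full rank. Their main result
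\cite[Theorem~4.4]{AMR}\footnote{All references to \cite{AMR} are to the arXiv
version of May 2024.} asserts almost sure exponential stabilization. The stated
exponent is at most $-\eta$ for the two extremal eigenstates and at most
$-\eta/2$ for the others, where $\eta$ is the detector efficiency. In the second
case the feedback must vanish near the target and satisfy a variance inequality.
The reference state $\bar\rho$, which generates the exponential family, is only
required to have nonzero populations.

In this paper we correct and extend that result. It is not valid for every such
$\bar\rho$: Proposition~\ref{prop:ex1} shows that it fails for the maximally
mixed state, and for the reference state simulated in \cite{AMR}. We therefore
assume that a graph built from $\bar\rho$ and the control Hamiltonian is
connected. Under this condition, and for initial filter states outside a null
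set, Theorem~\ref{thm:main} gives the following improvements.
\begin{itemize}
\item The measurement operator and the control Hamiltonian are arbitrary
Hermitian matrices, and the eigenspaces may be degenerate. For $\eta<1$, every
QND system of this form that can be stabilized by some control is covered. For
$\eta=1$ the free Hamiltonian must be a function of the measurement operator,
which is automatic when the latter has simple spectrum.
\item Neither a dead zone nor a variance inequality is needed, for any target.
The feedback is Lipschitz, flat at the target in the sense of \textbf{C5} below,
and nonzero at the other eigenstates. Its size and sign are otherwise free.
\item The initial state of the system is arbitrary. The filter is globally
defined, so the non-explosion hypothesis of \cite[Theorem~5.1]{AMR} disappears.
\item The sample Lyapunov exponent is at most $-\eta\Delta^2$, where $\Delta$ is
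the distance from the target eigenvalue to the rest of the spectrum. Equality
holds for initial states of full rank. For angular momentum systems this is
$-\eta$ for all targets.
\end{itemize}
For initial states of full rank, the null set is exactly the set from which
stabilization fails. It does not meet the exponential family when the feedback
is analytic there, but it can do so for a smooth feedback with a dead zone.

Several ideas in the proof come from earlier work. The reference measures
attached to the eigenvalues, and the value of the rate in open loop, are those
of \cite{BP}. The division into local stability, reachability and instability
of wrong equilibria follows \cite{LAM21}. For reachability we adapt the
enlargement technique of Jurdjevic and Kupka \cite{JK} to a state-dependent
feedback. The null set is obtained by a stochastic form of the cone argument of
stable manifold theory.

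Section~\ref{sec:model} introduces the model, and Section~\ref{sec:filter} puts
the projection filter in linear form. The main theorem is stated and proved in
Section~\ref{sec:main}. Section~\ref{sec:design} gives explicit feedback laws,
Section~\ref{sec:ex} contains the two counterexamples, and
Section~\ref{sec:concl} lists open questions. The classical results that we use
are stated in Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
We write $A^\dagger$ for the adjoint, $\ran A$ for the range and $\|A\|$ for the
operator norm of a matrix. For a vector, $|\cdot|$ is the $\ell^1$ norm and
$\|\cdot\|$ is the Euclidean norm. The word drift always refers to the It\^o
form. The letter $C$ denotes positive constants that may change from line to
line.

\section{Problem description}\label{sec:model}
Let $\mathcal S_N$ be the set of $N\times N$ density matrices. The conditional
state $\rho_t\in\mathcal S_N$ and the record $Y_t$, with $Y_0=0$, satisfy
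\begin{equation}\label{eq:sme}
\begin{aligned}
d\rho_t&=\big(-i[H_0+u_tH_1,\rho_t]-\tfrac12[L,[L,\rho_t]]\big)dt
+\sqrt\eta\,\big(L\rho_t+\rho_tL-2\Tr(L\rho_t)\rho_t\big)dW_t,\\
dY_t&=dW_t+2\sqrt\eta\,\Tr(L\rho_t)\,dt.
\end{aligned}
\end{equation}
Here $W$ is a Wiener process under $\PP$, $\eta\in(0,1]$, and $u_t$ is a bounded
real control adapted to the filtration $(\mathcal F_t)$ of $Y$. The matrices
$H_0,H_1,L$ are Hermitian, and the QND condition $[H_0,L]=0$ is assumed
throughout. We write
\[
L=\sum_{j=0}^{m-1}\lambda_jA_j,\qquad \lambda_0>\dots>\lambda_{m-1},\quad m\ge2,
\]
where the $A_j$ are the spectral projectors. We fix a target index $\nb$ and set
\[
d_j=\lambda_j-\lambda_\nb,\qquad \Delta=\min_{j\ne\nb}|d_j|,\qquad
p_j(t)=\Tr(\rho_tA_j),\qquad \dist(\rho)=\sqrt{1-\Tr(\rho A_\nb)}.
\]
Up to bounded factors, $\dist(\rho)$ is the Bures distance from $\rho$ to the
states supported in $\ran A_\nb$.

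We shall use the linear form of \eqref{eq:sme}. Let $\sigma_0=\rho_0$ and
\begin{equation}\label{eq:zakai}
d\sigma_t=\big(-i[H_0+u_tH_1,\sigma_t]+\hat{\mathcal F}(\sigma_t)\big)dt
+\sqrt\eta\,(L\sigma_t+\sigma_tL)\circ dY_t,
\end{equation}
where $\hat{\mathcal F}(\sigma)=(1-\eta)L\sigma L-\frac{1+\eta}2(L^2\sigma+\sigma L^2)$.
Then $\rho_t=\sigma_t/\Tr\sigma_t$, and on $\mathcal F_t$ the law of $Y$ has
density $\Tr\sigma_t$ with respect to Wiener measure \cite{BG}. We regard $\PP$
as a measure on the path space of $Y$.

For each $k$, let $\QQ_k$ be the measure on the same space under which
$W^k_t=Y_t-2\sqrt\eta\lambda_kt$ is a Wiener process. It is the law of the record
of a system that stays in $\ran A_k$. We have
\begin{equation}\label{eq:Z}
Z^k_t:=\frac{d\PP}{d\QQ_k}\Big|_{\mathcal F_t}
=e^{-2\sqrt\eta\lambda_kY_t+2\eta\lambda_k^2t}\,\Tr\sigma_t .
\end{equation}

\section{Quantum projection filter}\label{sec:filter}
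Fix a reference state $\bar\rho\in\mathcal S_N$ with
$\bar p_j=\Tr(\bar\rho A_j)>0$ for all $j$. The projection of \eqref{eq:zakai}
onto the family
$\check\rho_\theta=\sum_{j,k}e^{(\theta_j+\theta_k)/2}A_j\bar\rho A_k$ is
\cite[Section~3]{AMR}
\begin{equation}\label{eq:theta}
d\theta_j=u_t\,\frac{\Tr(i\check\rho_\theta[H_1,A_j])}{\Tr(\check\rho_\theta A_j)}\,dt
-2\eta\lambda_j^2\,dt+2\sqrt\eta\lambda_j\,dY_t .
\end{equation}
Put $X_j=\sqrt{\bar p_j}\,e^{\theta_j/2}$ and define real $m\times m$ matrices by
\begin{equation}\label{eq:B}
D=\operatorname{diag}(\lambda_0,\dots,\lambda_{m-1}),\qquad
B_{jk}=\frac{\operatorname{Im}\Tr(H_1A_k\bar\rho A_j)}{\sqrt{\bar p_j\bar p_k}} .
\end{equation}
The matrix $B$ is skew-symmetric. Since $\Tr(\check\rho_\theta A_j)=X_j^2$ and
$\Tr(i\check\rho_\theta[H_1,A_j])=2X_j(BX)_j$, equation \eqref{eq:theta} becomes
\begin{equation}\label{eq:X}
dX(t)=(u_tB-\eta D^2)X(t)\,dt+\sqrt\eta\,DX(t)\circ dY_t .
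\end{equation}
The normalized estimate depends only on the line $x=[X]$, which is a point of the
real projective space $\mathcal X=\mathbb{RP}^{m-1}$:
\[
\rho_x=\frac1{\|X\|^2}\sum_{j,k}\frac{X_jX_k}{\sqrt{\bar p_j\bar p_k}}\,A_j\bar\rho A_k .
\]
The exponential family corresponds to the open set
$\mathcal M=\{[X]:X_j>0\text{ for all }j\}$. The usual initial condition
$\theta=0$ corresponds to $\bar x=[(\sqrt{\bar p_j})_j]\in\mathcal M$. The $k$th
coordinate axis is denoted by $e_k\in\mathcal X$, and $\rho_{e_k}$ is supported
in $\ran A_k$.

The parameter $\theta$ explodes when a coordinate of $X$ reaches zero. Equation
\eqref{eq:X} continues the filter past such times, and we take it as the
definition of the projection filter. The equation of \cite[Section~5]{AMR} is
\eqref{eq:X} written in one affine chart of $\mathcal X$.

From now on $u_t=u(x_t)$ for a Lipschitz function $u:\mathcal X\to\R$. We also
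write $u(X)$ for $u([X])$. The closed loop evolves on
\[
\mathcal Z=\{z=(\sigma,X):\ \sigma\ge0,\ \sigma\ne0,\ X\ne0\}.
\]
For each difference $q$ of two eigenvalues of $L$, including $q=0$, let
$M_q=-i\sum_{\lambda_j-\lambda_k=q}A_jH_1A_k$. Let $B_q$ be the part of $B$ made
of the entries $(j,k)$ with $\lambda_j-\lambda_k=q$. Define the linear vector
fields
\begin{gather*}
f_0(z)=\big(-i[H_0,\sigma]+\hat{\mathcal F}(\sigma),\,-\eta D^2X\big),\qquad
g(z)=(L\sigma+\sigma L,\,DX),\\
c_q(z)=(M_q\sigma+\sigma M_q^\dagger,\,B_qX).
\end{gather*}
With $f=f_0+u\sum_qc_q$, the closed loop is
$dz_t=f(z_t)dt+\sqrt\eta\,g(z_t)\circ dY_t$. The flow of $g$ is
$G_sz=(e^{sL}\sigma e^{sL},e^{sD}X)$. It commutes with $f_0$, and
\begin{equation}\label{eq:fs}
f^s(z):=G_{-s}f(G_sz)=f_0(z)+u(e^{sD}X)\sum_qe^{-sq}c_q(z).
\end{equation}
As in \cite{Doss,Sus}, the solution is
\begin{equation}\label{eq:doss}
z_t=G_{\sqrt\eta Y_t}\tilde z_t,\qquad
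\frac{d\tilde z_t}{dt}=f^{\sqrt\eta Y_t}(\tilde z_t),\qquad \tilde z_0=z_0 .
\end{equation}
This formula makes sense for every continuous record.

\begin{proposition}\label{prop:flow}
For every $z_0\in\mathcal Z$ and every continuous $Y$ with $Y_0=0$,
\eqref{eq:doss} defines $z_t\in\mathcal Z$ for all $t\ge0$. On bounded time
intervals it depends continuously on $(z_0,Y)$ in the uniform norm. For fixed
$Y$ and $t$, the map $x_0\mapsto x_t$ is a bi-Lipschitz homeomorphism of
$\mathcal X$. For fixed $Y$, $x_0$ and $T\le t$, the map
$\sigma_T\mapsto\sigma_t$ is linear, order preserving, and preserves positive
definiteness.
\end{proposition}

\begin{proof}
The equation for $\tilde X$ is globally Lipschitz on bounded time intervals and
commutes with multiplication by real scalars. This gives the claims about $X$ and
$x$. The equation for $\tilde\sigma$ is then linear with continuous coefficients.
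Let $U_{t,r}$ be the propagator generated by
$-ie^{-\sqrt\eta Y_tL}(H_0+u_tH_1)e^{\sqrt\eta Y_tL}-\frac{1+\eta}2L^2$. Then
\begin{equation}\label{eq:duhamel}
\tilde\sigma_t=U_{t,T}\tilde\sigma_TU_{t,T}^\dagger
+(1-\eta)\int_T^tU_{t,r}L\tilde\sigma_rLU_{t,r}^\dagger\,dr .
\end{equation}
Iterating gives a convergent series of positive maps applied to
$\tilde\sigma_T$. Its first term is conjugation by an invertible matrix.
\end{proof}

\section{Feedback stabilization with the projection filter}\label{sec:main}
Near $e_\nb$ we use the chart $\xi=(\xi_j)_{j\ne\nb}$, where $\xi_j=X_j/X_\nb$.
We set $|\xi|=\infty$ when $X_\nb=0$. Our assumptions are the following.

\medskip\noindent\textbf{C1:} Either $\eta<1$, or $H_0$ is a linear combination
of the $A_j$.

\medskip\noindent
The second alternative always holds when $L$ has simple spectrum.

\medskip\noindent\textbf{C2:} No nonzero subspace of $\ker A_\nb$ is invariant
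under all of $L$, $H_0$ and $H_1$.

\medskip\noindent
A state supported in such a subspace stays there under any control, so
\textbf{C2} is necessary. The version without $H_0$ is condition A6 of \cite{LD}.

\medskip\noindent\textbf{C3:} The graph on $\{0,\dots,m-1\}$ whose edges are the
pairs $\{j,k\}$ with $B_{jk}\ne0$ is connected.

\medskip\noindent
This is the condition on the reference state. The last two conditions concern
the feedback. Let $\ell(r)$ be the Lipschitz constant of $u$ on $\{|\xi|\le r\}$.

\medskip\noindent\textbf{C4:} $u$ is Lipschitz on $\mathcal X$, and
$u(e_k)\ne0$ for $k\ne\nb$.

\medskip\noindent\textbf{C5:} For some $\alpha\in(0,1]$, $u=O(|\xi|^{1+\alpha})$
near $e_\nb$. Moreover, as $r\to0$, either $\ell(r)=O(r^\alpha)$, or
$\ell(r)\to0$ and $\nb$ has only one neighbor in the graph.

\medskip\noindent
Condition \textbf{C5} holds if $u$ is of class $C^{1,\alpha}$ near $e_\nb$ and
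vanishes at $e_\nb$ together with its differential.

We define the exceptional set
\begin{equation}\label{eq:N}
\mathcal N=\{x_0\in\mathcal X:\ \QQ_k(x_t\to e_\nb)>0\text{ for some }k\ne\nb\}.
\end{equation}
It depends only on $D$, $B$, $\eta$ and $u$. From a point of $\mathcal N$, the
filter can converge to the target while it reads the record of another
eigenspace.

\begin{theorem}\label{thm:main}
Assume \textbf{C1}--\textbf{C5}. The target set
$\{\dist(\rho)=0,\ x=e_\nb\}$ is stable in probability for the closed loop
\eqref{eq:sme}, \eqref{eq:X}, and $\mathcal N$ has Lebesgue measure zero in
$\mathcal X$. Moreover:
\begin{itemize}
\item[(i)] If $x_0\notin\mathcal N$, then for every $\rho_0\in\mathcal S_N$
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac1t\log\big(\dist(\rho_t)+\dist(\rho_{x_t})\big)
\le-\eta\Delta^2\qquad\PP\text{-a.s.}
\end{equation}
If in addition $\rho_0$ has full rank, then
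\begin{equation}\label{eq:exact}
\lim_{t\to\infty}\frac1t\log\dist(\rho_t)=-\eta\Delta^2\qquad\PP\text{-a.s.}
\end{equation}
\item[(ii)] If $x_0\in\mathcal N$ and $\rho_0$ has full rank, then
$\PP(\dist(\rho_t)\to0)<1$.
\item[(iii)] If $u$ is real analytic on $\mathcal M$, then
$\mathcal N\cap\mathcal M=\emptyset$. In particular, (i) applies to $x_0=\bar x$.
\end{itemize}
\end{theorem}

The rest of this section proves the theorem, and \textbf{C1}--\textbf{C5} are in
force throughout. We first show that the filter converges to $e_\nb$ almost
surely. We then show that, outside $\mathcal N$, the system cannot converge to
another eigenspace at the same time.

\subsection{Behavior near the target}
With the convention $\xi_\nb=1$ in the product $B\xi$, put
\[
b_j(\xi)=(B\xi)_j-\xi_j(B\xi)_\nb,\qquad
\Lambda_{jk}=\eta\big(d_k^2-(d_j-d_k)^2\big).
\]
For each $k$, equations \eqref{eq:X} and \eqref{eq:sme} give
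\begin{align}
d\xi_j&=\big(\Lambda_{jk}\xi_j+u\,b_j(\xi)\big)dt+\sqrt\eta\,d_j\xi_j\circ dW^k_t,
\label{eq:xi}\\
dp_k&=u\Tr(-i[H_1,\rho]A_k)\,dt+p_k\,\vartheta_k\,dW_t,\label{eq:p}
\end{align}
where $\vartheta_k=2\sqrt\eta(\lambda_k-\Tr(L\rho))$ and
$dW^k_t=dW_t-\vartheta_k\,dt$.

Each $\xi_j$ is a positive exponential process times a $C^1$ function of time.
Hence It\^o's formula for $|\xi_j|$ has no local time term. Also, $e_\nb$ is a
fixed point of the filter, so by Proposition~\ref{prop:flow} it is not reached in
finite time from any other point. Let $\tau_r=\inf\{t:|\xi(t)|\ge r\}$.

The rates $\Lambda_{jk}$ can be positive, negative or zero. The next estimate
holds in all three cases.

\begin{lemma}\label{lem:occ}
For every sufficiently small $a\in(0,1)$ there are $r_0,C>0$ such that
\begin{equation}\label{eq:occ}
\EE\int_0^{\tau_r}|\xi(t)|^a\,dt\le Cr^a\qquad\text{whenever }|\xi(0)|<r\le r_0 .
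\end{equation}
The expectation may be taken under any $\QQ_k$, or under $\PP$ with any $\rho_0$.
Under each of these measures, $\int_0^\infty|u_t|\,dt<\infty$ almost surely on
$\{x_t\to e_\nb\}$.
\end{lemma}

\begin{proof}
We may assume $\xi(0)\ne0$. Under $\QQ_k$ the generator of $\xi$ is
$\mathcal L_k+u\,b\cdot\nabla$, where
\[
\mathcal L_k=\sum_j\Lambda_{jk}\xi_j\partial_j+\tfrac12\Gamma^2,\qquad
\Gamma=\sqrt\eta\sum_jd_j\xi_j\partial_j .
\]
For small $a>0$, all the numbers $\mu_{jk}=a\Lambda_{jk}+\frac12a^2\eta d_j^2$
with $j\ne\nb$ are nonzero.

Consider $\varphi=(\sum_i\kappa_i\xi_i^2)^{a/2}$ with all $\kappa_i>0$. Put
$w_i=\kappa_i\xi_i^2/\sum_l\kappa_l\xi_l^2$ and $\bar d=\sum_iw_id_i$. Direct
differentiation gives
\[
\frac{\mathcal L_k\varphi}{\varphi}
=a\sum_iw_i\Lambda_{ik}+a\eta\Big(\sum_iw_id_i^2-\bar d^{\,2}\Big)
+\tfrac12a^2\eta\,\bar d^{\,2}.
\]
The right side is a polynomial in $w$, and it equals $\mu_{jk}$ when $w_j=1$.

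Apply this to $\varphi_j=(\xi_j^2+\epsilon^2\|\xi\|^2)^{a/2}$ with
$0<\epsilon<1$. On the sphere $\|\xi\|=1$, either $\xi_j^2\ge\epsilon$ and then
$w_j\ge1-\epsilon$, or $|\xi_j|^a\le\varphi_j\le(2\epsilon)^{a/2}$. Thus
$\mathcal L_k\varphi_j\to\mu_{jk}|\xi_j|^a$ uniformly on the sphere as
$\epsilon\to0$. For a fixed small $\epsilon$, the functions
$F_k=\sum_{j\ne\nb}\varphi_j/\mu_{jk}$ therefore satisfy
\[
\mathcal L_kF_k\ge\tfrac12\sum_{j\ne\nb}|\xi_j|^a\ge\tfrac12|\xi|^a .
\]
They are homogeneous of degree $a$ and smooth off the origin. By \textbf{C5},
$u\,b\cdot\nabla F_k=O(|\xi|^{a+\alpha})$. So under $\QQ_k$ the drift of
$F_k(\xi)$ is at least $\frac14|\xi|^a$ near the origin.

Under $\PP$ we use $F=\sum_kp_kF_k(\xi)$. In the drift of $p_kF_k$, the term
$-p_k\vartheta_k\Gamma F_k$ coming from $dW^k$ cancels the quadratic covariation.
The drift of $F$ is thus $\sum_kp_k\mathcal L_kF_k+O(|\xi|^{a+\alpha})$, which
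is again at least $\frac14|\xi|^a$ near the origin. Since $|F_k|$ and $|F|$ are
at most $Cr^a$ up to time $\tau_r$, It\^o's formula gives \eqref{eq:occ}.

If $x_t\to e_\nb$, then $|\xi|<r_0$ after some integer time. The last claim
follows from \eqref{eq:occ} and the Markov property at integer times.
\end{proof}

Let $\Omega_k$ be the event that $p_k(t)\to1$ and that $Z_t^k$ converges to a
limit in $(0,\infty)$.

\begin{lemma}\label{lem:select}
Up to a $\PP$-null set,
$\{\int_0^\infty|u_t|\,dt<\infty\}\subset\bigcup_k\Omega_k$. If an event
$\mathcal A$ has $\QQ_k(\mathcal A)=0$, then $\PP(\mathcal A\cap\Omega_k)=0$.
\end{lemma}

\begin{proof}
On $\{\int|u_t|\,dt<\infty\}$ the martingale part of \eqref{eq:p} is bounded.
Hence it converges and has finite quadratic variation. So every $p_k$ converges,
and $\int p_k^2\vartheta_k^2\,dt<\infty$. If the limit of $p_k$ is positive, then
$\int\vartheta_k^2\,dt<\infty$. This can hold for only one $k$, because
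$\vartheta_k-\vartheta_j$ is a nonzero constant for $j\ne k$. For that $k$ we have
$p_k\to1$, and
\[
1/Z_t^k=\exp\Big(\int_0^t\vartheta_k\,dW-\frac12\int_0^t\vartheta_k^2\,ds\Big)
\]
has a finite positive limit. The second claim follows from
$\QQ_k(\mathcal A)\ge\EE_\PP[\mathbf 1_{\mathcal A}\lim_t1/Z^k_t]$, which is
\eqref{eq:lebesgue}.
\end{proof}

Define the event
\[
\mathcal C=\Big\{p_\nb(t)\to1\ \text{ and }\
\limsup_{t\to\infty}\tfrac1t\log|\xi(t)|<0\Big\},
\]
and the function $V=1-p_\nb+|\xi|$.

\begin{lemma}\label{lem:local}
There is $r_1\in(0,1)$ such that, for $0<r\le r_1$,
\[
\PP\big(\mathcal C\cap\{V_t<r\text{ for all }t\}\big)\ge1-V_0/r .
\]
In particular, the target set is stable in probability.
\end{lemma}

\begin{proof}
Take $k=\nb$ in \eqref{eq:xi} and note that $|\vartheta_\nb|\le C(1-p_\nb)$. For
$|\xi|\le1$, the drift of $|\xi|$ under $\PP$ is at most
\[
-\tfrac12\eta\Delta^2|\xi|+C(1-p_\nb)|\xi|+C|u| .
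\]
The drift of $1-p_\nb$ is at most $C|u|$. So on $\{V\le r_1\}$, with $r_1$ small,
both $V$ and $|\xi|$ have drift at most $-\frac14\eta\Delta^2|\xi|$.

Let $\tau$ be the first time that $V\ge r$. Stopped at $\tau$, the processes
$V_t$ and $e^{\eta\Delta^2t/4}|\xi(t)|$ are nonnegative supermartingales. The
first gives $\PP(\tau<\infty)\le V_0/r$. The second shows that $\xi$ decays
exponentially on $\{\tau=\infty\}$. On this event $u_t$ is integrable and
$p_\nb>1-r$, so Lemma~\ref{lem:select} gives $p_\nb\to1$.
\end{proof}

\subsection{Reachability}
We identify $z=(\sigma,X)$ with $(\sigma/\Tr\sigma,[X])$ when convenient. Let
$\mathcal O=\{V<r_1/2\}$. The next lemma replaces the variance inequality of
\cite{AMR}.

\begin{lemma}\label{lem:reach}
Let $z_0\in\mathcal Z$. Unless $x_0=e_\nb$ and $\Tr(\sigma_0A_\nb)=0$, there are
a continuous record $Y$ and a time $t\ge0$ such that $z_t\in\mathcal O$.
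\end{lemma}

\begin{proof}
Let $K\subset\mathcal Z$ be the set of points from which no record leads to
$\mathcal O$. By Proposition~\ref{prop:flow}, $K$ is relatively closed in the open
set $\mathcal U=\{\sigma=\sigma^\dagger,\ \Tr\sigma>0,\ X\ne0\}$. It is forward
invariant under every record.

The zero record shows that $K$ is forward invariant under $f$. Linear records
from $0$ to $s/\sqrt\eta$, over a time that tends to zero, show that $G_sK=K$ for
all $s\in\R$. So $K$ is forward invariant under every $f^s$. By
Theorem~\ref{thm:bony}, each exterior normal $\nu$ to $K$ at $z$ satisfies
$\langle\nu,g(z)\rangle=0$ and
\begin{equation}\label{eq:normal}
\langle\nu,f_0(z)\rangle+u(e^{sD}X)\sum_qe^{-sq}\langle\nu,c_q(z)\rangle\le0
\qquad\text{for all }s\in\R .
\end{equation}
Put $K^\circ=\{z\in K:[X]\ne e_\nb\}$ and
$K^*=\{z\in K:X_j\ne0\text{ for all }j\}$. Let $K'$ be the closure of $K^\circ$
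in $\mathcal U$. We shall prove that $K^\circ$ is empty.

\medskip\noindent\emph{Step 1: $K^*$ is dense in $K^\circ$.}
Let $z\in K^\circ$. As $s\to+\infty$ and $s\to-\infty$, the point $[e^{sD}X]$
tends to $e_k$, where $k$ is respectively the first and the last index in the
support of $X$. At least one of these indices differs from $\nb$. By \textbf{C4},
\begin{equation}\label{eq:half}
u(e^{sD}X)\ne0\quad\text{for all $s$ in some half-line.}
\end{equation}
If $z\notin K^*$, then \textbf{C3} gives $j,k$ with $X_j=0$ and $B_{jk}X_k\ne0$.
The function $s\mapsto(Be^{sD}X)_j$ is a nontrivial sum of exponentials. So for
some $s$ the $X_j$ component of $f^s(z)$ is nonzero. Following $f^s$ for a short
time gives points of $K^\circ$ arbitrarily close to $z$ at which the support of
$X$ is strictly larger. Repeating this proves the claim.

\medskip\noindent\emph{Step 2: removal of the coupling.}
We claim that $K^*$ is forward invariant under a linear flow
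$z^{(t)}=(\sigma^{(t)},X^{(t)})$ such that
\begin{equation}\label{eq:qndflow}
X_j^{(t)}=e^{\gamma_jt}X_j,\qquad
A_j\sigma^{(t)}A_j=e^{2\gamma_jt}e^{-itH'}A_j\sigma A_je^{itH'} .
\end{equation}
Here $H'$ is Hermitian and commutes with $L$, and $\gamma_j<\gamma_\nb$ for
$j\ne\nb$.

If $\nb=0$ or $\nb=m-1$, take the flow of $g$ or of $-g$. Now let $0<\nb<m-1$.
It suffices to find a constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
\langle\nu,f_0(z)+\kappa c_0(z)\rangle\le0
\end{equation}
for every exterior normal $\nu$ to $K$ at a point $z\in K^*$. Indeed, the flow of
$f_0+\kappa c_0+2\eta\lambda_\nb g$ satisfies \eqref{eq:qndflow} with
$\gamma_j=\eta\lambda_\nb^2-\eta d_j^2$ and $H'=H_0+\kappa\sum_jA_jH_1A_j$. It
preserves $K^*$ by Theorem~\ref{thm:bony}, applied in the part of $\mathcal U$
where all $X_j\ne0$.

Suppose that $u(e_0)$ and $u(e_{m-1})$ have opposite signs. For $z\in K^*$, the
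function $s\mapsto u(e^{sD}X)$ then has a zero. So \eqref{eq:normal} gives
\eqref{eq:kappa} with $\kappa=0$.

Suppose that they have the same sign $\varsigma\in\{-1,1\}$. We show by
descending induction on $q>0$ that
\begin{equation}\label{eq:tangent}
\langle\nu,c_q(z)\rangle=\langle\nu,c_{-q}(z)\rangle=0
\quad\text{for every exterior normal $\nu$ to $K'$ at $z$.}
\end{equation}
Assume this for all larger differences. Let $z\in K'$ have $X_{m-1}\ne0$. The
sets $K$ and $K'$ agree near $z$, so \eqref{eq:normal} holds for the normals to
$K'$ at $z$. The terms whose index exceeds $q$ in absolute value vanish.
Multiplying by $e^{sq}$ and letting $s\to-\infty$, we obtain
$\varsigma\langle\nu,c_q(z)\rangle\le0$.

The last row of $B_q$ is zero, so the flow of $c_q$ keeps $X_{m-1}$ constant. It
also preserves $\mathcal Z$. By Theorem~\ref{thm:bony}, $K'\cap\{X_{m-1}\ne0\}$ is
forward invariant under $\varsigma c_q$. This set is dense in $K'$ by Step~1, so
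$K'$ itself is forward invariant under $\varsigma c_q$. The same argument, with
the coordinate $X_0$ and $s\to+\infty$, applies to $\varsigma c_{-q}$. Hence
\begin{equation}\label{eq:both}
\varsigma\langle\nu,c_q(z)\rangle\le0,\qquad
\varsigma\langle\nu,c_{-q}(z)\rangle\le0
\end{equation}
for all exterior normals to $K'$. Therefore $K'$ is forward invariant under
$\varsigma(c_q+c_{-q})$.

The matrix $M_q+M_{-q}$ is skew-Hermitian, and $B_q+B_{-q}$ is skew-symmetric.
So the flow of $\varsigma(c_q+c_{-q})$ is a group of linear isometries, and it
tends to the identity along some sequence of times $t_n\to+\infty$. Forward
invariance of the closed set $K'$ then implies backward invariance. Thus
$\langle\nu,c_q(z)+c_{-q}(z)\rangle=0$. Together with \eqref{eq:both}, this
proves \eqref{eq:tangent}.

At $z\in K^*$, only the terms $f_0$ and $c_0$ now remain in \eqref{eq:normal}.
Letting $s\to+\infty$ gives \eqref{eq:kappa} with $\kappa=u(e_0)$.

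\medskip\noindent\emph{Step 3: an invariant subspace.}
If $z\in K^*$ had $\Tr(\sigma A_\nb)>0$, the flow \eqref{eq:qndflow} would carry
it into $\mathcal O$, which is disjoint from $K$. So $\Tr(\sigma A_\nb)=0$ on
$K^*$, and by density on $K^\circ$.

Let $\mathcal V$ be the span of the spaces $\ran\sigma$ with
$(\sigma,X)\in K^\circ$. Then $\mathcal V\subset\ker A_\nb$. Since
$G_sK^\circ=K^\circ$, the space $\mathcal V$ is invariant under $L$ and under
every $A_j$. Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$.

Start from $z=(\sigma,X)\in K^\circ$ with the zero record. The trajectory stays
in $K^\circ$, so $\ran\sigma_t\subset\mathcal V$. By \eqref{eq:duhamel},
$\ran\sigma_t$ contains $U_{t,0}\ran\sigma$. If $\eta<1$ and $t>0$, it also
contains $U_{t,0}L^n\ran\sigma$ for every $n\ge1$. To see this, iterate
\eqref{eq:duhamel} to obtain
\[
\sigma_t\ge(1-\eta)^n\int_{0\le t_1\le\dots\le t_n\le t}R\sigma R^\dagger\,dt_1\cdots dt_n,
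\qquad R=U_{t,t_n}L\,U_{t_n,t_{n-1}}\cdots L\,U_{t_1,0}.
\]
The integrand is continuous and positive semidefinite. It therefore annihilates
$\ker\sigma_t$ at every point, including $t_1=\dots=t_n=0$.

Differentiating $\Pi U_{t,0}L^n\sigma=0$ at $t=0$ gives
\begin{equation}\label{eq:leak}
\Pi\big(H_0+u(X)H_1\big)L^n\sigma=0\qquad\text{on }K^\circ .
\end{equation}
This holds for $n=0$ in all cases, and for all $n\ge0$ when $\eta<1$.

If $\eta=1$, then $H_0\mathcal V\subset\mathcal V$ by \textbf{C1}. Applying
\eqref{eq:leak} at $G_sz$ gives $u(e^{sD}X)\,\Pi H_1e^{sL}\sigma=0$. By
\eqref{eq:half} and the analyticity of $s\mapsto\Pi H_1e^{sL}\sigma$, we get
$\Pi H_1\sigma=0$. So $H_1\mathcal V\subset\mathcal V$.

If $\eta<1$, we may replace $L^n$ by $A_j$ in \eqref{eq:leak}. Take $z\in K^*$
and apply the result at $G_sz^{(t)}$:
\[
\Pi\big(H_0+u(e^{sD}X^{(t)})H_1\big)e^{-itH'}A_j\sigma A_j=0,\qquad s\in\R,\ t\ge0 .
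\]
For large $t$, the function $s\mapsto u(e^{sD}X^{(t)})$ is not constant. Indeed,
its value at $s=0$ tends to zero as $t\to\infty$, while one of its limits
$u(e_0)$, $u(e_{m-1})$ is nonzero. Hence $\Pi H_le^{-itH'}A_j\sigma A_j=0$ for
$l=0,1$ and all large $t$. By analyticity this holds at $t=0$, and by density it
then holds on $K^\circ$. The spaces $\ran(A_j\sigma A_j)=A_j\ran\sigma$ span
$\mathcal V$, so $\mathcal V$ is invariant under $H_0$ and $H_1$.

In both cases \textbf{C2} gives $\mathcal V=\{0\}$, that is, $K^\circ=\emptyset$.
Finally, if $x_0=e_\nb$ and $\Tr(\sigma_0A_\nb)>0$, then $u_t\equiv0$, and the
record $Y_t=2\sqrt\eta\lambda_\nb t$ leads to $\mathcal O$.
\end{proof}

\begin{lemma}\label{lem:dich}
For every initial condition, $\PP$-almost surely on the complement of
$\mathcal C$, we have $x_t\to e_\nb$ and $p_\nb(t)\to0$.
\end{lemma}

\begin{proof}
Let $h(\rho,x)$ be the probability of $\mathcal C$ from the initial condition
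$(\rho,x)$. By Lemma~\ref{lem:local}, $h\ge\frac12$ on $\mathcal O$.

Take a point outside the set $\mathcal E=\{x=e_\nb,\ \Tr(\rho A_\nb)=0\}$, and a
record that leads from it to $\mathcal O$ at a time $T$. By
Proposition~\ref{prop:flow}, all nearby records lead from all nearby points to
$\mathcal O$ at time $T$, and the density $\Tr\sigma_T$ is bounded below along
them. These records form a set of positive Wiener measure. So $h$ is bounded
below by a positive constant near each point outside $\mathcal E$.

By the Markov property and L\'evy's zero--one law,
$h(\rho_t,x_t)=\PP(\mathcal C\mid\mathcal F_t)\to\mathbf 1_{\mathcal C}$ along
rational times. The paths are continuous. So outside $\mathcal C$, every limit
point of $(\rho_t,x_t)$ in the compact space $\mathcal S_N\times\mathcal X$ lies
in $\mathcal E$.
\end{proof}

\subsection{The exceptional set}
\begin{lemma}\label{lem:null}
The set $\mathcal N$ has measure zero.
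\end{lemma}

\begin{proof}
Fix $k\ne\nb$ and work under $\QQ_k$. Let $\xi,\xi'$ be two solutions of
\eqref{eq:xi} with the same record. Suppose that their initial values have norm
less than a small $r$ and differ exactly in the $k$th coordinate. Let $\tau$ be
the first time that one of them has norm $r$. We claim that, for $r$ small enough
and all such pairs,
\begin{equation}\label{eq:pair}
\QQ_k(\tau=\infty)<\tfrac12 .
\end{equation}

Put $\delta=\xi-\xi'$ and $\varepsilon=|\xi|+|\xi'|$. Neither vanishes in finite
time. We have
\[
d\delta_j=(\Lambda_{jk}\delta_j+\zeta_j)dt+\sqrt\eta\,d_j\delta_j\circ dW^k_t,\qquad
\zeta=u(\xi)b(\xi)-u(\xi')b(\xi').
\]
Since $b_j(0)=B_{j\nb}$, up to time $\tau$ we have
\begin{equation}\label{eq:zeta}
|\zeta_j|\le\big(|B_{j\nb}|\,\ell(\varepsilon)+C\varepsilon\big)|\delta| .
\end{equation}
While $\delta_k\ne0$, let $w=\sum_{j\ne k,\nb}|\delta_j/\delta_k|$, so that
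$|\delta|=(1+w)|\delta_k|$. Without the terms $\zeta$, the ratio
$\delta_j/\delta_k$ would have drift $-\frac\eta2(d_j-d_k)^2\delta_j/\delta_k$.
Hence, for a constant $\gamma>0$, the drift of $w$ is at most
\begin{equation}\label{eq:w}
-\gamma w+\frac{\sum_{j\ne k,\nb}|\zeta_j|+w|\zeta_k|}{|\delta_k|} .
\end{equation}
Its diffusion coefficient is bounded in absolute value by $Cw$. The drift and
diffusion coefficients of $\varepsilon^a$ are bounded in absolute value by
$Ca\varepsilon^a$, with $C$ independent of $a,r\in(0,1)$. We choose a small
$a\in(0,\alpha)$ allowed in Lemma~\ref{lem:occ}, and then a small $r$. By
\textbf{C5} and \eqref{eq:zeta}, one of the following cases holds.

\emph{Case 1: $|\zeta_k|\le C\varepsilon^\alpha|\delta|$.}
Put $\varphi=\varepsilon^a(1+w)$. While $\varphi\le1$, we have
$|\zeta_k/\delta_k|\le C\varepsilon^{\alpha-a}$. Since $\ell(2r)\to0$, the
expression \eqref{eq:w} is then at most $1-\gamma w/2$ for small $r$. The drift
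of $\varphi$ is at most $\varepsilon^a(1-\gamma w/2+Ca(1+w))$. For small $a$,
this is at most $C\varepsilon^a$.

\emph{Case 2: $k$ is the only neighbor of $\nb$.}
Then $|\zeta_j|\le C\varepsilon|\delta|$ for $j\ne k$. Put $\varphi=w$. While
$\varphi\le1$, we have $|\zeta_k/\delta_k|\le C(\ell(2r)+r)$. For small $r$,
\eqref{eq:w} shows again that the drift of $\varphi$ is at most $C\varepsilon^a$.

In both cases let $\tau'$ be the first time that $\varphi\ge1$. Since
$\delta\ne0$ and $\varepsilon>0$, the coordinate $\delta_k$ does not vanish up to
$\tau\wedge\tau'$. By optional stopping and Lemma~\ref{lem:occ},
\[
\QQ_k(\tau'<\tau)\le\varphi_0+C\,\EE\int_0^\tau\varepsilon^a\,dt\le Cr^a<\tfrac12 .
\]
On $\{\tau=\tau'=\infty\}$ we have $|\zeta_k/\delta_k|\le\eta d_k^2/2$ at all
times, if $r$ is small. Since $\Lambda_{kk}=\eta d_k^2$,
\[
\log|\delta_k(t)|\ge\log|\delta_k(0)|+\tfrac12\eta d_k^2t+\sqrt\eta\,d_kW^k_t .
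\]
The right side tends to $+\infty$ almost surely, whereas $|\delta|\le2r$. So this
event is null, and \eqref{eq:pair} follows.

Let $\psi(\xi)=\QQ_k(\tau_r=\infty)$ for the initial value $\xi$, and let
$S=\{\psi>3/4\}$. By \eqref{eq:pair}, the Borel set $S$ meets each line parallel
to the $k$th axis in at most one point. Hence it has measure zero.

Now take any $x_0$. For an integer $n_0$, let $\mathcal A$ be the event that
$|\xi(t)|<r$ for all $t\ge n_0$. Almost surely on $\mathcal A$, we have
$\psi(\xi(n))\ge\QQ_k(\mathcal A\mid\mathcal F_n)\to1$. Therefore, almost surely
on $\{x_t\to e_\nb\}$, we have $x_n\in S$ for some integer $n$. For each record,
$\{x_0:x_n\in S\}$ has measure zero, because $x_0\mapsto x_n$ is bi-Lipschitz.
By Fubini's theorem, for almost every $x_0$ we have $\QQ_k(x_n\in S)=0$ for all
$n$.
\end{proof}

\begin{lemma}\label{lem:analytic}
If $u$ is real analytic on $\mathcal M$, then $\mathcal N\cap\mathcal M=\emptyset$.
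\end{lemma}

\begin{proof}
We identify a real matrix with the vector field that it induces on $\mathcal X$.
Fix $x_0\in\mathcal M$. On $\R\times\mathcal M$, consider the Lie algebra
generated by the analytic fields $\partial_t-\eta D^2+uB$ and $D$. Let $\Sigma$
be its leaf through $(0,x_0)$, given by Theorem~\ref{thm:nagano}. The flow
$e^{sD}$ preserves $\mathcal M$ and $\Sigma$. So for every $s$ the field
\[
\partial_t-\eta D^2+u(e^{sD}X)\sum_{q\ne0}e^{-sq}B_q
\]
is tangent to $\Sigma$.

For $[X]\in\mathcal M$, the functions $1$ and $u(e^{sD}X)e^{-sq}$, $q\ne0$, of
the variable $s$ are linearly independent. Indeed, suppose that
$a_0+u(e^{sD}X)\sum_{q\ne0}a_qe^{-sq}=0$ for all $s$. At one end of $\R$,
$u(e^{sD}X)$ has a nonzero limit, so the sum has a finite limit there. This limit
is zero, because the sum has no constant term. Hence $a_0=0$. The sum then
vanishes on a half-line, so all $a_q=0$.

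It follows that $\partial_t-\eta D^2$ and every $B_q$ are tangent to $\Sigma$,
and so are their brackets. Commutation with $D^2$ multiplies the entry $(j,k)$ of
$B_q$ by $q(2\lambda_k+q)$. For fixed $q\ne0$ these numbers are distinct. So the
matrix units in positions $(j,k)$ and $(k,j)$ are tangent to $\Sigma$ for every
edge $\{j,k\}$. By \textbf{C3} they generate $\mathfrak{sl}(m,\R)$, which spans
every tangent space of $\mathcal X$. Thus $\Sigma$ has full dimension.

Under $\QQ_k$ the Stratonovich drift of the filter is
$uB-\eta D^2+2\eta\lambda_kD$, and its noise field is $\sqrt\eta D$. We have just
checked the hypothesis of Theorem~\ref{thm:horm} at $x_0$. In the chart $\xi$,
modify the coefficients outside a small ball around $x_0$ so that they are smooth
and compactly supported. The modified process has a density at each time $t>0$.
It agrees with $x_t$ up to the exit time $\tau$ from the ball. For $k\ne\nb$,
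Lemma~\ref{lem:null} and the Markov property give
\[
\QQ_k(x_s\to e_\nb\text{ as }s\to\infty)\le\QQ_k(x_t\in\mathcal N)\le\QQ_k(\tau\le t).
\]
The right side tends to zero as $t\to0$.
\end{proof}

\subsection{Rate of convergence}
\begin{lemma}\label{lem:rate}
The inequality in \eqref{eq:upper} holds $\PP$-almost surely on $\mathcal C$. If
$\rho_0$ has full rank, so does the equality in \eqref{eq:exact}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:select}, almost every path in $\mathcal C$ lies in $\Omega_\nb$
and has $W^\nb_t/t\to0$. Fix such a path. Constants may now depend on it. Write
$\chi(\varphi)=\limsup_t\frac1t\log|\varphi(t)|$ and
\[
E_j(t)=\exp\big(\sqrt\eta\,d_jW_t^\nb-\eta d_j^2t\big),\qquad\text{so that}\quad
\tfrac1t\log E_j(t)\to-\eta d_j^2 .
\]
By \eqref{eq:xi}, for large $t$ the derivative of $\xi_j/E_j$ is $u\,b_j/E_j$.
Hence
\[
\chi(\xi)\le\max\{-\eta\Delta^2,\chi(u)\},\qquad \chi(u)\le(1+\alpha)\chi(\xi).
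\]
Since $\chi(\xi)<0$, it follows that
\begin{equation}\label{eq:chi}
\chi(\xi)\le-\eta\Delta^2,\qquad\chi(u)\le-(1+\alpha)\eta\Delta^2 .
\end{equation}
As $\dist(\rho_x)\le|\xi|$, this settles the filter.

For any positive semidefinite solution $\sigma$ of \eqref{eq:zakai} on
$[T,\infty)$, with the given record and control, put
\[
s_j(t)=e^{-\sqrt\eta\lambda_\nb Y_t+\eta\lambda_\nb^2t}\sqrt{\Tr(\sigma_tA_j)},
\qquad S(t)=\Big(\sum_js_j(t)^2\Big)^{1/2}.
\]
The function $(s_j/E_j)^2$ is $C^1$. By the Cauchy--Schwarz inequality, its
derivative is bounded in absolute value by $2\|H_1\||u|s_jS/E_j^2$. Therefore
\begin{equation}\label{eq:s}
\Big|\frac{s_j(t)}{E_j(t)}-\frac{s_j(T)}{E_j(T)}\Big|
\le\|H_1\|\int_T^t\frac{|u_r|S(r)}{E_j(r)}\,dr .
\end{equation}
For the actual solution, $S^2=Z^\nb$ has a finite positive limit, and
$\sqrt{p_j}=s_j/S$. So \eqref{eq:chi} and \eqref{eq:s} give
$\chi(\sqrt{p_j})\le-\eta\Delta^2$ for $j\ne\nb$. This proves \eqref{eq:upper}.

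For the lower bound, apply \eqref{eq:s} to the auxiliary solution that is a
multiple of the identity at time $T$, normalized by $s_j(T)^2=\Tr A_j\ge1$. Fix
$\epsilon\in(0,\eta\Delta^2)$. Since $W^\nb_t=o(t)$, we have
$E_j(t)/E_j(r)\le Ce^{\epsilon r}$ for all $j$ and all $t\ge r\ge0$. Thus
\[
S(t)\le Ce^{\epsilon T}+C\int_T^te^{\epsilon r}|u_r|S(r)\,dr .
\]
Gr\"onwall's inequality and \eqref{eq:chi} give $S(t)\le Ce^{\epsilon T}$, with
$C$ independent of $t$ and $T$. Choose $j$ with $|d_j|=\Delta$. By \eqref{eq:s},
\[
s_j(t)\ge\frac{E_j(t)}{E_j(T)}
\Big(1-Ce^{\epsilon T}E_j(T)\int_T^\infty\frac{|u_r|}{E_j(r)}\,dr\Big).
\]
By \eqref{eq:chi}, the bracket is at least $\frac12$ for some large $T$. If
$\rho_0$ has full rank, so does $\sigma_T$. By Proposition~\ref{prop:flow}, the
actual solution then dominates a positive multiple of the auxiliary one on
$[T,\infty)$. Hence $\liminf_t\frac1t\log\sqrt{p_j(t)}\ge-\eta\Delta^2$. Since
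$\dist(\rho_t)\ge\sqrt{p_j(t)}$, this proves \eqref{eq:exact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Stability in probability is Lemma~\ref{lem:local}. The set $\mathcal N$ is null
by Lemma~\ref{lem:null}, and (iii) is Lemma~\ref{lem:analytic}.

(i) Almost surely outside $\mathcal C$, Lemma~\ref{lem:dich} gives
$x_t\to e_\nb$ and $p_\nb\to0$. By Lemmas~\ref{lem:occ} and~\ref{lem:select},
almost every such path lies in $\Omega_k$ for some $k\ne\nb$. Since
$x_0\notin\mathcal N$, the event $\{x_t\to e_\nb\}$ is $\QQ_k$-null. By
Lemma~\ref{lem:select}, its intersection with $\Omega_k$ is $\PP$-null. Hence
$\PP(\mathcal C)=1$, and Lemma~\ref{lem:rate} applies.

(ii) By Lemma~\ref{lem:occ}, there is $k\ne\nb$ with
$\QQ_k(\int_0^\infty|u_t|\,dt<\infty)>0$. Under $\QQ_k$, the martingale $Z^k$ has
a limit $Z^k_\infty$. Fix $T>0$ and $R>N$. For $t\ge T$, let $\hat\sigma_t$ be the
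exponential factor in \eqref{eq:Z} times a solution of \eqref{eq:zakai}, chosen
so that $\hat\sigma_T$ is the identity.

The process $\Tr\hat\sigma_t$ is a positive local $\QQ_k$-martingale that starts
at $N$. So it stays below $R$ with probability at least $1-N/R$. The function
$\Tr(\hat\sigma_tA_k)$ is $C^1$, and its derivative is bounded in absolute value
by $2\|H_1\||u_t|\Tr\hat\sigma_t$. Since $\sigma_T$ has full rank, $Z_t^k$ is at
least a positive random constant times $\Tr(\hat\sigma_tA_k)$ for $t\ge T$.
Therefore
\[
\QQ_k\Big(Z^k_\infty=0,\ \ 2\|H_1\|R\int_T^\infty|u_t|\,dt<1\Big)\le\frac NR .
\]
Let $T\to\infty$ and then $R\to\infty$. We find that $Z^k_\infty>0$ almost surely
on $\{\int|u_t|\,dt<\infty\}$. By \eqref{eq:lebesgue},
\[
\PP\big(Y_t/t\to2\sqrt\eta\lambda_k\big)\ge\EE_{\QQ_k}[Z_\infty^k]>0 .
\]
On the other hand, \eqref{eq:sme} gives $Y_t/t\to2\sqrt\eta\lambda_\nb$ almost
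surely on $\{\dist(\rho_t)\to0\}$. \qed

\begin{remark}
The proof uses only that $B$ is skew-symmetric and satisfies \textbf{C3}. It does
not use formula \eqref{eq:B}. The theorem therefore remains true if the filter is
built from a wrong control Hamiltonian, provided that the resulting graph is
connected.
\end{remark}

\section{Feedback design}\label{sec:design}
One family of laws works for all the systems and targets covered by the theorem:
\begin{equation}\label{eq:law}
u(x)=\kappa\big(1-\Tr(\rho_xA_\nb)\big)^\beta,\qquad\kappa\ne0,\quad\beta>\tfrac12 .
\end{equation}
In \cite{AMR} a law of this form is used for an extremal eigenstate. For the
other eigenstates it is excluded there, because it has no dead zone.

\begin{corollary}\label{cor:equiv}
Under \textbf{C1}, the following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \textbf{C2} holds.
\item[(b)] For every $\rho_0$, some bounded adapted control gives
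$\dist(\rho_t)\to0$ with positive probability.
\item[(c)] For every $\bar\rho$ outside a finite union of hyperplanes, none of
which contains $\mathcal S_N$, every law \eqref{eq:law} with $x_0=\bar x$ gives
\eqref{eq:upper} for all $\rho_0$, and \eqref{eq:exact} for all $\rho_0$ of full
rank.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (c) implies (b). If \textbf{C2} fails, a solution of \eqref{eq:zakai}
that starts with support in the invariant subspace keeps its support there. So
(b) implies (a).

Assume (a). The graph whose edges are the pairs $j\ne k$ with $A_jH_1A_k\ne0$ is
connected. Otherwise the eigenspaces in a component not containing $\nb$ would
span a subspace that violates \textbf{C2}. For each edge, the real linear form
$\bar\rho\mapsto\operatorname{Im}\Tr(H_1A_k\bar\rho A_j)$ is nonzero at the
Hermitian matrix $iA_kH_1A_j-iA_jH_1A_k$. So it does not vanish identically on
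$\mathcal S_N$. Outside the kernels of these forms and of the forms
$\Tr(\bar\rho A_j)$, the filter is defined and \textbf{C3} holds.

The law \eqref{eq:law} is analytic away from $e_\nb$ and equals $\kappa$ at the
other $e_k$. In the chart it is $\kappa\|\xi\|^{2\beta}(1+\|\xi\|^2)^{-\beta}$.
So \textbf{C4} and \textbf{C5} hold with $\alpha=\min\{1,2\beta-1\}$. Parts (i)
and (iii) of Theorem~\ref{thm:main} give (c).
\end{proof}

We now turn to the angular momentum system of \cite{AMR}. Here $N=m=2J+1$,
$L=J_z$, $H_0=\omega J_z$, $H_1=J_y$ and $\lambda_j=J-j$. The matrix $J_y$ is
tridiagonal with zero diagonal, and its entries $(j,j+1)$ are nonzero and purely
imaginary. Thus \textbf{C1} and \textbf{C2} hold, and $\Delta=1$. The matrix $B$
is tridiagonal, and $B_{j,j+1}$ is a nonzero multiple of
$\operatorname{Re}\bar\rho_{j,j+1}$. So \textbf{C3} reads
\begin{equation}\label{eq:spin}
\operatorname{Re}\bar\rho_{j,j+1}\ne0\qquad\text{for }j=0,\dots,2J-1 .
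\end{equation}

The feedbacks of \cite[Theorem~4.4]{AMR} are $C^1$ functions on the closure of the
exponential family. They vanish at $A_\nb$ and at no other $A_k$. For
$\nb\in\{0,2J\}$ they are $O(\dist(\rho)^{2p})$ with $p>\frac12$, and for the
other targets they vanish near $A_\nb$. We extend such a feedback to $\mathcal X$
by evaluating it at $[(|X_j|)_j]$.

\begin{corollary}\label{cor:spin}
Consider the angular momentum system with any target, and assume \eqref{eq:spin}.
Then Theorem~\ref{thm:main} holds with exponent $-\eta$ for every feedback that
satisfies \textbf{C4} and \textbf{C5}. These include all the feedbacks just
described, whether or not they satisfy the variance inequality of \cite{AMR}.
They also include the laws \eqref{eq:law}, for which $\bar x\notin\mathcal N$.
\end{corollary}

\begin{proof}
Only \textbf{C5} for the feedbacks of \cite{AMR} needs a check. It is clear when
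$u$ vanishes near the target. If $\nb\in\{0,2J\}$, then $\nb$ has one neighbor
and $u=O(|\xi|^{2p})$ with $2p>1$. The differential of $u$ on the closed orthant
is continuous and vanishes at $\xi=0$. Hence $\ell(r)\to0$ on the orthant, and
the extension does not increase $\ell(r)$.
\end{proof}

\section{Counterexamples}\label{sec:ex}
Both examples are angular momentum systems. The first shows that \textbf{C3}
cannot be dropped.

\begin{proposition}\label{prop:ex1}
Let $J\ge1$ and $\nb=0$, and suppose that $\operatorname{Re}\bar\rho_{j,j+1}=0$
for all $j$. Use the law \eqref{eq:law} with $\beta\ge1$. Then
$\PP(\rho_t\to A_0)<1$ for every $\rho_0\in\mathcal S_N$ and every
$x_0\in\mathcal M$.
\end{proposition}

\begin{proof}
Here $B=0$. So $R=\log(X_0/X_1)$ is given by
\[
R_t=R_0+\sqrt\eta\,Y_t-\eta(2J-1)t ,
\]
and $|u_t-\kappa|\le Ce^{2R_t}$. The adjoint generator for the constant control
$\kappa$ is $\mathcal L^\dagger O=i[\omega J_z+\kappa J_y,O]-\frac12[J_z,[J_z,O]]$.
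It satisfies
\[
\mathcal L^\dagger J_z=-\kappa J_x,\qquad
\mathcal L^\dagger J_y=\omega J_x-\tfrac12J_y,\qquad
\mathcal L^\dagger J_x=\kappa J_z-\omega J_y-\tfrac12J_x .
\]
Hence some real combination $O$ of $J_x,J_y,J_z$ has $\mathcal L^\dagger O=J_z$.
The process $\tilde R_t=R_t-2\eta\Tr(O\rho_t)$ has a bounded diffusion
coefficient. Its drift is at most
\[
-\eta(2J-1)+C|u_t-\kappa|\le-\eta+Ce^{2R_t}.
\]
Choose $R_*$ such that this is at most $-\eta/2$ when $R_t\le R_*$. For small
$\gamma>0$, the process $e^{\gamma\tilde R_t}$ has nonpositive drift while
$R_t\le R_*$. Since $R-\tilde R$ is bounded, on $\{R_1<R_*\}$ we obtain
\[
\PP\big(R_t\ge R_*\text{ for some }t\ge1\mid\mathcal F_1\big)\le Ce^{\gamma(R_1-R_*)} .
\]
The law of $Y_1$ is equivalent to a Gaussian law, so the right side is less than
one with positive probability. Thus $R$ is bounded above with positive
probability. But almost surely on $\{\rho_t\to A_0\}$ we have
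$Y_t/t\to2\sqrt\eta J$, and hence $R_t/t\to\eta>0$.
\end{proof}

When $\rho_0$ has full rank, these data satisfy the hypotheses of the first part
of \cite[Theorem~4.4]{AMR}. They include the maximally mixed reference state.
They also include the first simulation in \cite[Section~6]{AMR}, where $J=3/2$,
$\kappa=10$, $\beta=5$ and the off-diagonal entries of $\bar\rho$ have zero real
part. The proposition does not say that all trajectories fail, so it is
compatible with simulated trajectories that converge.

The proof sketched in \cite{AMR} rests on the fact that the populations of the
projection filter and of the full filter obey the same equation. That equation is
not closed, since its control term involves off-diagonal entries. In the example
this term vanishes on the whole exponential family.

The second example shows that, under \textbf{C3}, smoothness and a dead zone
cannot replace analyticity in Theorem~\ref{thm:main}(iii).

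\begin{proposition}\label{prop:ex2}
Let $J=3/2$ and $\nb=1$, and assume \eqref{eq:spin}. There is a smooth feedback
that satisfies \textbf{C4}, vanishes near $e_1$, and has
$\mathcal N\cap\mathcal M\ne\emptyset$.
\end{proposition}

\begin{proof}
Here $(d_0,d_2,d_3)=(1,-1,-2)$. On $\{\xi_2>0\}$ use the coordinates
$(v,w,\xi_2)$, where $v=\xi_0\xi_2$ and $w=\xi_3/\xi_2^2$. The noise cancels in
the equations for $v$ and $w$, and \eqref{eq:xi} gives
\[
\dot v=-2\eta v+u\,k_1,\qquad \dot w=-2\eta w+u\,k_2 .
\]
The functions $k_1,k_2$ are smooth, and $k_1=B_{01}\xi_2\ne0$ on $\{v=0\}$.

Let $\phi$ be smooth with compact support in $\{\xi_2>0,\ k_1\ne0\}$, and equal
to one near the segment $\{v=0,\ 0\le w\le2,\ \xi_2=1\}$. Let $\psi:\R\to\R$ be
smooth, with $\psi=0$ on $(-\infty,1]$ and $\psi(2)>0$. For small $\epsilon>0$,
put
\[
u=\phi\,\frac{2\eta\epsilon\,(\psi(w)-w\psi'(w))}{k_1-\epsilon\psi'(w)k_2} .
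\]
Add smooth bumps at $e_0,e_2,e_3$, supported where $|\xi|$ is very large. They
ensure \textbf{C4} and play no role below. Where $\phi=1$,
\[
\frac d{dt}\big(v-\epsilon\psi(w)\big)=-2\eta\big(v-\epsilon\psi(w)\big),\qquad
\dot w=-2\eta w+O(\epsilon).
\]

Start at the point $x_0\in\mathcal M$ with $(v,w,\xi_2)=(\epsilon\psi(2),2,1)$.
Since $d_2\ne0$, a $C^1$ record can be chosen to keep $\xi_2=1$. For small
$\epsilon$, the trajectory then follows the curve $v=\epsilon\psi(w)$ in the
interior of $\{\phi=1\}$ until $w=\frac12$. All nearby records also keep it in
$\{\phi=1\}$ over the same time. So with positive $\QQ_0$-probability the filter
reaches $\{v=0,\ 0<w<1,\ 0<\xi_2<2\}$.

From then on, as long as $\xi_2<2$, we have $u=0$ and $v=0$, and $w$ decreases.
Moreover $\xi_2$ is proportional to $e^{-\sqrt\eta W^0_t-3\eta t}$. With positive
probability it stays below $2$ and tends to zero. On this event $x_t\to e_1$, so
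$x_0\in\mathcal N$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Consider a QND system with one Hermitian measurement channel and one control,
satisfying \textbf{C1}. If an eigenspace can be stabilized by some control, then
it is stabilized by the law \eqref{eq:law} applied to the projection filter with
a generic reference state. For initial states of full rank, the closed loop
converges at exactly the rate at which the measurement selects that eigenspace in
open loop. The same holds for every feedback satisfying \textbf{C4} and
\textbf{C5}, outside a null set of initial filter states.

Some questions remain open. We have not determined which disconnected graphs still
allow stabilization. We do not know whether \textbf{C1} can be removed. Feedbacks
with a nonzero linear part at the target are not covered, nor are several control
fields or an unknown detector efficiency.

\appendix
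\section{Tools from geometry and probability}\label{app}
Let $\mathcal U$ be an open subset of a Euclidean space, and let
$K\subset\mathcal U$ be relatively closed. A vector $\nu\ne0$ is an
\emph{exterior normal} to $K$ at $z\in K$ if, for some $r>0$, the open ball with
center $z+r\nu$ and radius $r\|\nu\|$ does not meet $K$. This depends only on $K$
near $z$.

\begin{theorem}[Bony; see \cite{Red}]\label{thm:bony}
Let $v$ be a locally Lipschitz vector field on $\mathcal U$. The forward
trajectories of $v$ from $K$ stay in $K$, for as long as they exist in
$\mathcal U$, if and only if $\langle\nu,v(z)\rangle\le0$ for every $z\in K$ and
every exterior normal $\nu$ at $z$.
\end{theorem}

\begin{theorem}[Nagano \cite{Nag}]\label{thm:nagano}
Let $\mathfrak g$ be a Lie algebra of analytic vector fields on an analytic
manifold. Through each point passes a unique maximal connected immersed
submanifold $\Sigma$ with $T_p\Sigma=\{v(p):v\in\mathfrak g\}$ for all
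$p\in\Sigma$. This leaf is preserved by the flows of the fields in $\mathfrak g$.
\end{theorem}

\begin{theorem}[H\"ormander, Malliavin; see {\cite[Section~2.3]{Nua}}]\label{thm:horm}
Let $dy_t=v_0(y_t)dt+v_1(y_t)\circ dW_t$ on $\R^n$, where $v_0,v_1$ are smooth
with compact support. Suppose that the Lie algebra generated by $\partial_t+v_0$
and $v_1$ spans $\R^{1+n}$ at $(0,y_0)$. Then the law of $y_t$ is absolutely
continuous for every $t>0$.
\end{theorem}

Finally, let $\mu,\mu'$ be probability measures on $\mathcal F_\infty$. Suppose
that $\mu'$ has density $Z_t$ with respect to $\mu$ on each $\mathcal F_t$, where
$Z$ has continuous paths. Then $Z_t$ converges $\mu$-almost surely to the density
of the absolutely continuous part of $\mu'$ \cite[Section~4.3]{Dur}. In
particular,
\begin{equation}\label{eq:lebesgue}
\mu'(\mathcal A)\ge\int_{\mathcal A}\lim_{t\to\infty}Z_t\,d\mu
\qquad\text{for all }\mathcal A\in\mathcal F_\infty .
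\end{equation}

\end{document}
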